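# Discounted Least Squares on the Euclidean Ball Has Dynamic Regret of Order $K^{5/7}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimism with exponentially discounted least squares in non-stationary linear bandits with a fixed action set. Touati and Vincent bounded its dynamic regret by $\widetilde{\mathcal O}(\Delta^{1/4}K^{3/4})$, where $K$ is the number of rounds and $\Delta$ is the variation budget. They asked whether forgetting can reach the minimax rate $\Delta^{1/3}K^{2/3}$. We show that on the Euclidean ball the answer lies strictly between these rates. With a longer memory, the same algorithm has regret $\widetilde{\mathcal O}(d^{5/7}\Delta^{2/7}K^{5/7})$. We prove a matching lower bound in dimension two, for every admissible discount factor, regularizer and confidence radius. For the variant with the usual elliptical bonus, the lower bound holds in every dimension $d\ge2$. On any fixed finite action set, by contrast, discounting attains the minimax rate in $\Delta$ and $K$.

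## 1 Introduction

A learner in a changing environment has to decide how long to trust its data. In linear models the simplest answer is to run least squares with geometrically decaying weights and to add an exploration bonus. This gives D-LinUCB for bandits (Russac et al., 2019) and its extension OPT-WLSVI for linear Markov decision processes (Touati and Vincent, 2020).

Such forgetting strategies were first believed to match the $\Omega(\Delta^{1/3}K^{2/3})$ lower bound of Cheung et al. (2019). Touati and Vincent (2020) and Zhao and Zhang (2021) exposed a gap in the analysis: least squares can amplify a small drift when it extrapolates to directions it has rarely observed. Their repair gives $\widetilde{\mathcal O}(d^{7/8}\Delta^{1/4}K^{3/4})$. Touati and Vincent leave open whether forgetting is optimal. They also note that the better rate survives for orthogonal actions, which suggests that the shape of the action set matters.

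In the present work we fix the action set and determine the regret of the algorithm itself. For the unit ball we prove upper and lower bounds that agree, up to logarithms, for each tuning separately. The best tuning gives $\widetilde\Theta(\Delta^{2/7}K^{5/7})$. So on the unit disk the exponent $3/4$ can be improved, but only to $5/7$, and discounting is not minimax optimal. For finite action sets we show that orthogonality is unnecessary for the rate $\Delta^{1/3}K^{2/3}$.

The hard instances are oblivious and allow noise. In the main one, the parameter rotates slowly at constant speed. After a suitable start, the algorithm moves ahead of it and stays about sixty degrees from the optimal action.

## 2 Problem Statement

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, $\mathbb B^d$ for the closed unit ball, and $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis. Throughout, $K\ge8$ and $L=\log K$. Sums over $\tau$ run over $1\le\tau<t$ unless stated otherwise.

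### 2.2 Non-Stationary Linear Bandits and Dynamic Regret

The action set is a compact set $\mathcal X\subseteq\mathbb B^d$. Parameters $\theta_1,\dots,\theta_K\in\mathbb B^d$ are fixed in advance. In round $t$ the learner picks $x_t\in\mathcal X$ and observes $r_t=x_t^\top\theta_t+z_t$. A *noise law* specifies the distribution of each $z_t$ given $x_1,z_1,\dots,x_t$.

The regret of round $t$ is $\mathrm{reg}_t=\max_{x\in\mathcal X}(x-x_t)^\top\theta_t$. For a given algorithm and noise law, the worst-case dynamic regret is

$$\mathcal R=\sup\Big\{\mathbb E\sum_{t=1}^K\mathrm{reg}_t\ :\ \sum_{t<K}\|\theta_{t+1}-\theta_t\|\le\Delta\Big\}.$$

## 3 The Algorithm

The algorithm has a discount factor $\eta\in(0,1)$, a regularizer $\lambda$ and a radius $\beta>0$. We normalize them as

$$\alpha=1-\eta,\qquad W=1/\alpha,\qquad \epsilon=\lambda/W,\qquad \kappa=\beta/\sqrt W,\qquad w_{t,\tau}=\alpha\eta^{t-1-\tau}.$$

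Thus $W$ is the memory and $\kappa$ is the typical size of the bonus. Define

$$\Sigma_t=\epsilon I+\sum_\tau w_{t,\tau}x_\tau x_\tau^\top,\qquad \widetilde\Sigma_t=\epsilon I+W\sum_\tau w_{t,\tau}^2x_\tau x_\tau^\top,\qquad \hat\theta_t=\Sigma_t^{-1}\sum_\tau w_{t,\tau}x_\tau r_\tau .$$

With any fixed tie-breaking rule, the algorithm plays a maximizer $x_t$ over $\mathcal X$ of

$$f_t(x)=x^\top\hat\theta_t+b_t(x),\qquad b_t(x)=\kappa\|x\|_{P_t}.$$

We consider two bonuses.

- The **sandwich bonus** has $P_t=\Sigma_t^{-1}\widetilde\Sigma_t\Sigma_t^{-1}$. This is D-LinUCB, that is, OPT-WLSVI with horizon one.
- The **plain bonus** has $P_t=\Sigma_t^{-1}$, as in LB-WeightUCB (Wang et al., 2023).

In both cases

$$\epsilon\Sigma_t^{-2}\preceq\Sigma_t^{-1}\widetilde\Sigma_t\Sigma_t^{-1}\preceq P_t\preceq\Sigma_t^{-1},\qquad \Sigma_{t+1}=\eta\Sigma_t+\alpha(x_tx_t^\top+\epsilon I).\tag{1}$$

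We write $U_t=f_t(x_t)$ and $\ell_t=\|x_t\|^2_{\Sigma_t^{-1}}$. The noise-free part of the estimate is

$$\bar\theta_t=\Sigma_t^{-1}\sum_\tau w_{t,\tau}x_\tau x_\tau^\top\theta_\tau .$$

**Definition 1.** A tuning is *admissible* if $1\le\lambda\le\beta^2$ and $\lambda L\le W\le K$. It is *valid* for a noise law if, for every parameter sequence, the event

$$\mathcal E=\big\{|x^\top(\hat\theta_t-\bar\theta_t)|\le(\kappa-\sqrt\epsilon)\|x\|_{P_t}\ \text{ for all }x\in\mathbb R^d,\ t\le K\big\}$$

has probability at least $1-1/K$.

Admissibility gives $1/K\le\alpha\le\epsilon\le\min\{\kappa^2,1/L\}$. Every admissible tuning is valid for zero noise. For conditionally 1-subgaussian noise it suffices that

$$\beta\ge\sqrt\lambda+\sqrt{4L+d\log(1+K)}.\tag{2}$$

This follows by applying Theorem 1 of Abbasi-Yadkori et al. (2011), for each fixed $t$, to the vectors $\eta^{t-1-\tau}x_\tau$ with failure probability $K^{-2}$.

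## 4 Theoretical Guarantees

For a finite set $\mathcal X$, let $\chi(\mathcal X)$ be the largest $\ell_1$ norm of the coordinates of an action in a basis drawn from $\mathcal X\cup\{\mathbf e_1,\dots,\mathbf e_d\}$. It is always finite, and it equals $1$ for the standard basis.

**Theorem 1 (Upper bound).** *There is an absolute constant $C$ such that the following holds for either bonus and every admissible, valid tuning.*

*(i) If $\mathcal X=\mathbb B^d$, then*
$$\mathcal R\le C\Big(\sqrt{dL}\,\kappa K+d^{1/4}L^{3/2}\,\frac{\Delta W}{\sqrt\kappa}\Big).$$

*(ii) If $\mathcal X$ is finite, then $\mathcal R\le C\big(\sqrt{dL}\,\kappa K+\chi(\mathcal X)L\,\Delta W\big)$.*

Our main result shows that both terms in (i) are necessary.

**Theorem 2 (Lower bound).** *Let $\mathcal X=\mathbb B^d$. Suppose that $d=2$ with either bonus, or that $d\ge2$ with the plain bonus. There are an absolute constant $C$ and a threshold $K_0(d)$ with the following property. For $K\ge K_0(d)$ and $6\le\Delta\le K$, for every admissible tuning, and for every noise law for which that tuning is valid,*

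$$\mathcal R\ \ge\ L^{-C}\min\Big\{K,\ \kappa K+\frac{\Delta W}{\sqrt\kappa}\Big\}.$$

Optimizing the memory gives the rates announced above.

**Corollary 1.** *Let $6\le\Delta\le K$ and take the worst case over 1-subgaussian noise laws.*

*(a) On $\mathbb B^d$, take $\lambda=1$, equality in (2), and $W=(dK/\Delta)^{4/7}$ clipped to $[L,K]$. The regret is $\widetilde{\mathcal O}(d^{5/7}\Delta^{2/7}K^{5/7})$.*

*(b) In the cases covered by Theorem 2, every admissible tuning has regret $\widetilde\Omega(\Delta^{2/7}K^{5/7})$.*

*(c) On a finite set, take the same $\lambda$ and $\beta$, and $W=(dK/(\chi\Delta))^{2/3}$ clipped to $[L,K]$. The regret is $\widetilde{\mathcal O}(\chi^{1/3}d^{2/3}\Delta^{1/3}K^{2/3}+d\sqrt K)$.*

*Proof.* Parts (a) and (c) follow by substitution. When $W$ is clipped to $L$, or is clipped to $K$ in (a), they follow from $\mathcal R\le2K$. For (b), use zero noise. Since $\beta\ge1$ we have $W\ge\kappa^{-2}$, and

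$$\kappa K+\Delta\kappa^{-5/2}\ge(\kappa K)^{5/7}(\Delta\kappa^{-5/2})^{2/7}=\Delta^{2/7}K^{5/7}.\qquad\blacksquare$$

| Fixed action set | Best earlier bound for discounting | This work |
|---|---|---|
| Finite, not orthogonal | $\widetilde{\mathcal O}(\Delta^{1/4}K^{3/4})$ | $\widetilde{\mathcal O}(\Delta^{1/3}K^{2/3})$ |
| Disk, either bonus | $\widetilde{\mathcal O}(\Delta^{1/4}K^{3/4})$ | $\widetilde\Theta(\Delta^{2/7}K^{5/7})$ |
| Ball, $d\ge3$, plain bonus | $\widetilde{\mathcal O}(\Delta^{1/4}K^{3/4})$ | $\widetilde\Theta(\Delta^{2/7}K^{5/7})$ |
| Ball, $d\ge3$, sandwich bonus | $\widetilde{\mathcal O}(\Delta^{1/4}K^{3/4})$ | $\widetilde{\mathcal O}(\Delta^{2/7}K^{5/7})$ |

*Table 1: Optimally tuned regret, omitting factors that depend only on the action set.*

## 5 Technical Highlights

This section describes the ideas. Complete proofs are in the appendix.

A drift of size $D$ within the memory biases the estimate at $x$ by at most about $D\,b_t(x)/\kappa$. The earlier analysis controls the bonus of unplayed actions only through the regularizer. On the ball, the choice made by the algorithm gives much more.

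**Lemma 1 (Curvature).** *Let $\mathcal X=\mathbb B^d$. Then $\|x_t\|=1$, and every unit vector $v$ satisfies*

$$0<b_t(v)\le U_t\qquad\text{and}\qquad b_t(v)\le\sqrt{2U_t\,b_t(x_t)}.$$

*On $\mathcal E$ we also have $\|U_tx_t-\bar\theta_t\|_{\Sigma_t}\le2\kappa$.*

Since $b_t(x_t)$ is typically of order $\kappa$, all bonuses are of order at most $\sqrt\kappa$. Drift is therefore amplified by at most $\kappa^{-1/2}$.

For the lower bound we must keep the regret per round constant while spending only about $\sqrt\kappa$ of the budget every $W$ rounds. We first absorb the noise, the bonus and the regularization into a single perturbation of greedy recursive least squares.

**Lemma 2 (Tracking).** *Let $\mathcal X=\mathbb B^d$ and suppose that $\|m_{t_0}-\bar\theta_{t_0}\|_{\Sigma_{t_0}}\le2\kappa$. For $t\ge t_0$ define*

$$m_{t+1}=m_t+\alpha\,\delta_t\,\Sigma_{t+1}^{-1}x_t,\qquad\delta_t=x_t^\top(\theta_t-m_t).\tag{3}$$

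*On $\mathcal E$, if $\|m_\tau\|\le1$ for $t_0\le\tau<t$, then $\|U_tx_t-m_t\|_{\Sigma_t}\le5\kappa$.*

When past actions are clustered, a positive surprise $\delta_t$ turns $m_t$ away from the cluster and a negative one turns it back. We use each effect once.

**A rotating parameter.** Suppose the action is slightly ahead of the cluster and the parameter approaches from behind. Rewards then exceed predictions. Least squares attributes the gain to the forward movement, so the action moves on, away from the optimum. This motion is stable. It also keeps the data spread out, so the exact form of the bonus does not matter.

**A fading parameter.** Suppose the reward of the current cluster decreases steadily. Every local experiment is then disappointing, even one in the right direction, and the algorithm returns to the cluster. This works in every dimension. It needs a lower bound on the eigenvalues of $\Sigma_t$, which Lemma 1 supplies for the plain bonus.

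## 6 Related Work

**Forgetting strategies.** Sliding windows, discounting and restarts were introduced for drifting linear bandits by Cheung et al. (2019), Russac et al. (2019) and Zhao et al. (2020). Our upper bound starts from the corrected bias decomposition of Touati and Vincent (2020). Zhao and Zhang (2021) show that the matrix norm in the original analysis can grow with the window. That statement concerns a prescribed design and gives no regret lower bound. Wang et al. (2023) obtain $\widetilde{\mathcal O}(d^{3/4}\Delta^{1/4}K^{3/4})$ with the plain bonus. Cheung et al. (2022) and Faury et al. (2021) obtain the exponent $2/3$ under orthogonality.

**Geometry and least squares.** Banerjee et al. (2023) show that curved action sets force growth of the smallest design eigenvalue in stationary bandits. Lemma 1 is a one-round inequality in the same spirit that requires no stationarity. Theorem 1(ii) uses Jacobi's representation of least squares as an average of exact solutions (Ben-Tal and Teboulle, 1990). Recursion (3) is classical, and its fragility under feedback with weak excitation is familiar in adaptive control (Anderson, 1985).

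## 7 Recent Developments

Wang et al. (2026) extend the weighted analysis to further models and retain the exponent $3/4$. Other algorithms attain $\widetilde{\mathcal O}(\Delta^{1/3}K^{2/3})$ on the ball, through change detection (Wei and Luo, 2021) or a reduction to misspecified bandits (Hu et al., 2026). Theorem 2 therefore separates discounting from those methods by a polynomial factor. Wu (2026) discusses the limits of time-uniform concentration for discounted least squares. We use only fixed-time concentration and a union bound.

## 8 Conclusion

The regret exponent of optimistic discounted least squares depends on the action set. It is at most $2/3$ on each finite set and exactly $5/7$ on the disk. Curvature forces enough exploration to improve on the general $3/4$ bound, but slow drift can still sustain a badly wrong estimate.

**Limitations.** The lower bound for the sandwich bonus in dimension $d\ge3$ remains open, as does the sharp dependence on $d$. We treat horizon one and admissible tunings, and we do not analyze sliding windows or restarts. The logarithmic factor in Theorem 2 is large and has not been optimized.

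## A Proofs of the Lemmas and the Upper Bound

Throughout the appendix, $n=\lceil4WL\rceil$, so that $\eta^n\le K^{-4}$ and $\alpha n\le5L$. Lemmas 3–5 are stated and proved in Appendix E.

### A.1 Proof of Lemma 1

The function $f_t$ is positively homogeneous, and $f_t(v)+f_t(-v)=2b_t(v)>0$. Hence $U_t\ge b_t(v)$, $\|x_t\|=1$, and $f_t(x)\le U_t\|x\|$ for all $x$. For $s>0$, the triangle inequality for $b_t$ gives

$$U_t-b_t(x_t)+s\,b_t(v)\le\tfrac12\big(f_t(x_t+sv)+f_t(x_t-sv)\big)\le U_t\sqrt{1+s^2}\le U_t(1+s^2/2).$$

Thus $b_t(v)\le b_t(x_t)/s+U_ts/2$, and we optimize over $s$.

The function $U_t\|x\|-f_t(x)$ is minimized at $x_t$, so its gradient vanishes there:

$$U_tx_t=\hat\theta_t+\kappa P_tx_t/\|x_t\|_{P_t}.$$

The last term has $\Sigma_t$-norm at most $\kappa$ because $\Sigma_t\preceq P_t^{-1}$. On $\mathcal E$ we also have $\|\hat\theta_t-\bar\theta_t\|_{\Sigma_t}\le\kappa$. ∎

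### A.2 Proof of Lemma 2

Put $g_t=\Sigma_t(m_t-\bar\theta_t)$. By (1) and (3), $g_{t+1}=\eta g_t+\alpha\epsilon m_t$. Hence

$$g_t=\eta^{t-t_0}g_{t_0}+\epsilon\sum_{t_0\le\tau<t}w_{t,\tau}m_\tau .$$

Since $\Sigma_t\succeq\eta^{t-t_0}\Sigma_{t_0}$ and $\Sigma_t\succeq\epsilon I$, we get $\|g_t\|_{\Sigma_t^{-1}}\le2\kappa+\sqrt\epsilon\le3\kappa$. Lemma 1 contributes the remaining $2\kappa$. ∎

### A.3 Proof of Theorem 1

We work on $\mathcal E$, whose complement contributes at most $2\le2\kappa K$. Let $B_t$ be the bias defined in Lemma 3(c), and let

$$D_t=\sum_{\max\{1,t-n\}\le s<t}\|\theta_{s+1}-\theta_s\|.$$

By Lemma 3(b), $\sum_tb_t(x_t)\le\kappa\sum_t\sqrt{\ell_t}\le\sqrt{8dL}\,\kappa K$. It remains to bound the contribution of the bias.

**The ball.** For $\|x\|\le1$, Cauchy–Schwarz and (1) give

$$\sum_{t-n\le\tau<t}w_{t,\tau}|x^\top\Sigma_t^{-1}x_\tau|\le\sqrt{\alpha n}\,\|x\|_{P_t}.$$

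Lemma 1 then yields $B_t\le G_t\sqrt{U_t}$, where $G_t=\sqrt{10L\,b_t(x_t)}\,D_t/\kappa$.

Suppose that $b_t(x_t)\le1$ and $G_t\le1$. Lemma 3(c) gives $U_t\le4+B_t$. So $B_t^2\le G_t^2(4+B_t)$, which forces $B_t\le3G_t$. Therefore

$$\mathrm{reg}_t\le2b_t(x_t)+6G_t+4K^{-3}.$$

This also holds in the remaining cases, since $\mathrm{reg}_t\le2$.

Now $G_t\le\sqrt{10L/\kappa}\,D_t\ell_t^{1/4}$. Each increment of the parameter appears in at most $n$ consecutive values of $D_t$. Over such an interval, $\sum\ell_t^{1/4}\le(8d)^{1/4}n$ by Lemma 3(b) and Hölder's inequality. Hence $\sum_tG_t\le Cd^{1/4}L^{3/2}\Delta W/\sqrt\kappa$.

**Finite sets.** Let $A$ have full column rank $d$, and let $\Omega$ be a positive diagonal matrix. Jacobi's formula, a consequence of Cramer's rule and Cauchy–Binet, states that $(A^\top\Omega A)^{-1}A^\top\Omega y$ is a convex combination of the vectors $A_S^{-1}y_S$. Here $S$ ranges over the sets of $d$ linearly independent rows.

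Take rows $x_\tau^\top$ with weights $w_{t,\tau}$, and rows $\mathbf e_i^\top$ with weights $\epsilon$. Take responses $x_\tau^\top(\theta_\tau-\theta_t)$ for $\tau\ge t-n$, and zero for all other rows. For $x\in\mathcal X$ we have $|x^\top A_S^{-1}y_S|\le\chi D_t$ for every $S$. So $B_t\le\chi D_t$ and $\sum_tB_t\le\chi n\Delta$. ∎

## B Proof of the Lower Bound

From now on $\mathcal X=\mathbb B^d$, $d$ is fixed and $K$ is large. The constants $c,C$, and those in $O(\cdot)$, depend only on $d$. The symbol $o(\cdot)$ refers to $K\to\infty$, uniformly over rounds and over the tunings under consideration.

We write $\Lambda_t$ and $\mu_t$ for the largest and smallest eigenvalues of $\Sigma_t$, and $v_t$ for a top unit eigenvector. For a unit vector $u$, let

$$a_t(u)=\sum_\tau w_{t,\tau}\|x_\tau-u\|^2 .$$

The following three propositions assume the hypotheses of Theorem 2.

### B.1 The Cost of Exploration

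**Proposition 1.** $\mathcal R\ge c\min\{1,\kappa\}K/L$.

*Proof.* Take $\theta_t\equiv\min\{1,\kappa\}\mathbf e_1$ and work on $\mathcal E$. Let $a_0$ be a small constant. Call a round $t\ge W/2$ *quiet* if $\|x_t-\mathbf e_1\|^2\le a_0$ and $a_t(\mathbf e_1)\le a_0$, and *active* otherwise. We have

$$\mathrm{reg}_t=\tfrac12\min\{1,\kappa\}\|x_t-\mathbf e_1\|^2,\qquad\sum_ta_t(\mathbf e_1)\le\sum_t\|x_t-\mathbf e_1\|^2 .$$

So it suffices to find $cK/L$ active rounds.

Let $t$ be quiet, and let $v$ be a bottom unit eigenvector of $\Sigma_t$. Lemma 4 gives $\mu_t\le Ca_0$ and $\ell_t\le4+Ca_0/\mu_t$. Also $\bar\theta_t=(I-\epsilon\Sigma_t^{-1})\theta_t$ has norm at most $\kappa$. By Lemma 1, $\kappa\|v\|_{P_t}\le U_t\le\kappa+2\kappa\sqrt{\ell_t}$. Hence

$$\mu_t\|v\|_{P_t}^2\le Ca_0.\tag{4}$$

For the plain bonus the left side equals $1$, so every round $t\ge W/2$ is active.

For the sandwich bonus, with $d=2$, the left side equals $v^\top\widetilde\Sigma_tv/\mu_t$. This is at least $1/4$ when $t\le W$, so all rounds in $[W/2,W]$ are active.

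Now let $t\ge WL$ be quiet, let $j\in[W,2W]$ be an integer, and put $N=\Sigma_t-\eta^j\Sigma_{t-j}$. Then $0\preceq N\preceq\eta^{-j}\widetilde\Sigma_t$ and $\operatorname{tr}N=(1-\eta^j)(1+2\epsilon)$. By (4) and Lemma 4,

$$\operatorname{tr}(\Sigma_t^{-1}N)\le\frac{\operatorname{tr}N}{\Lambda_t}+\frac{v^\top Nv}{\mu_t}\le1-\eta^j+C\sqrt{a_0}.$$

Since $\det(I-\Sigma_t^{-1}N)\ge1-\operatorname{tr}(\Sigma_t^{-1}N)$ and $e^{-3}\le\eta^j\le e^{-1}$,

$$\det\Sigma_{t-j}\ge\eta^{-2j}(\eta^j-C\sqrt{a_0})\det\Sigma_t\ge2\det\Sigma_t .$$

All these determinants lie in $[K^{-2},4]$, so there cannot be $3L$ consecutive doublings. Thus every stretch of $7WL$ rounds after time $WL$ contains an interval of length $W$ with no quiet round. Together with $[W/2,W]$, this gives $cK/L$ active rounds. ∎

### B.2 Long Memories

**Proposition 2.** *If $\kappa\le L^{-130}$, then $\mathcal R\ge cW$.*

*Proof.* Let $h=\lfloor W/2\rfloor$. Take $\theta_t=\mathbf e_1$ for $t\le h$ and $\theta_t=-\mathbf e_1$ afterwards, and work on $\mathcal E$. By Lemma 3, the regret of the first $h$ rounds is $O(\kappa W\sqrt L)=o(W)$. Their average action is therefore $\bar x=\mathbf e_1+o(1)$.

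Let $h<t\le h+W/100$. Then $\Sigma_t\succeq\bar x\bar x^\top/9$, so $\|\bar x\|_{\Sigma_t^{-1}}\le3$. Lemma 3(a) gives $\|\bar\theta_t-\mathbf e_1\|_{\Sigma_t}\le\kappa+1/5$. By Lemma 1,

$$U_t\,\bar x^\top x_t\ge1-o(1)-3(3\kappa+1/5)>0.$$

Hence $\mathbf e_1^\top x_t\ge-o(1)$, and $\mathrm{reg}_t\ge1-o(1)$ in each of these rounds. ∎

### B.3 The Cost of Drift

**Proposition 3 (One cycle).** *Let $\kappa\le L^{-130}$. There are $\nu\in[\sqrt\kappa,L^{15}\sqrt\kappa]$ and a random block of $T=4n+\lceil W/\nu\rceil$ parameters, drawn independently of the interaction, with the following properties.*

- *Its variation, including the jump into it, is at most $6$.*
- *It has a marked round $t_0$ among its first $4n$ rounds.*
- *Suppose those $4n$ rounds end before round $K$. Whatever parameters precede the block, with probability at least $L^{-41}$ we have $\mathrm{reg}_t\ge1/6$ for all $t\le K$ in $[t_0,\,t_0+W/(8\nu)]$.*

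Appendix C proves this for $d=2$. Appendix D proves it for the plain bonus.

**Proof of Theorem 2.** If $\kappa>L^{-130}$, Proposition 1 gives $\mathcal R\ge cKL^{-131}$. If $\kappa\le L^{-130}$ and $8n>K$, Proposition 2 gives $\mathcal R\ge cK/L$.

In the remaining case, note that $T\le2W/\nu$. If $T\le K$, concatenate $\min\{\lfloor\Delta/6\rfloor,\lfloor K/T\rfloor\}$ independent blocks and then freeze the parameter. If $T>K$, use one truncated block, in which at least $K/2$ rounds follow $t_0$. In both cases the expected regret is at least $cL^{-41}\min\{K,\Delta W/\nu\}$. Some realization of the parameter sequence achieves this average. Proposition 1 supplies the term $\kappa K$. ∎

## C The Rotating Parameter

We prove Proposition 3 for $d=2$ and either bonus. Set

$$M=L^5,\qquad\sigma=M^4\sqrt\kappa\le M^{-9},\qquad\nu=\sigma/M,\qquad\xi=\sigma/M^6 .$$

Write $\mathbf u(a)=(\cos a,\sin a)^\top$, $x_t=\mathbf u(\phi_t)$, $v_t=\mathbf u(\omega_t)$ and $\zeta_t=\phi_t-\omega_t$.

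The traceless part of $\Sigma_t$ gives the identity $(\Lambda_t-\mu_t)e^{2i\omega_t}=\sum_\tau w_{t,\tau}e^{2i\phi_\tau}$. If $t>n$ and $\mu_t=o(1)$, then $\Lambda_t-\mu_t=1+o(1)$. Choosing the representative of $\omega_{t+1}$ nearest to $\omega_t$, we obtain

$$\omega_{t+1}-\omega_t=\frac12\arctan\frac{\alpha\sin2\zeta_t}{\eta(\Lambda_t-\mu_t)+\alpha\cos2\zeta_t}=(1+o(1))\,\frac\alpha2\sin2\zeta_t.\tag{5}$$

**The block.** The first $2n$ parameters equal $\frac12\mathbf u(-\sigma)$. Let $J=[t_1,t_2)$ be the next $2n$ rounds. Independently draw $t_0$ uniformly from $J$, and $\vartheta$ uniformly from $-\pi/3+[-6M\sigma,6M\sigma]$. Use $\theta_t=\frac12\mathbf e_1$ for $t_1\le t<t_0$. From $t_0$ to the end of the block, use

$$\theta_t=\mathbf u(\vartheta_t),\qquad\vartheta_t=\vartheta+\alpha\nu(t-t_0).$$

The variation is at most $\frac32+\sigma+\frac32+2\le6$.

### C.1 Starting the Motion

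Call a round $t$ *ready* if

$$\nu\le\zeta_t\le M\sigma,\qquad\nu^2\le\mu_t\le M^2\sigma^2,\qquad\|\bar\theta_t-\tfrac12\mathbf e_1\|\le M\sigma .$$

**Claim 1.** *If $\theta_t=\frac12\mathbf e_1$ throughout $J$, then on $\mathcal E$ at least a fraction $2/M$ of the rounds in $J$ are ready.*

*Proof.* By Lemma 5, both $a_{t_1}(\mathbf u(-\sigma))$ and $a_{t_2}(\mathbf e_1)$ are $o(\sigma^2)$. By Lemma 4,

$$\omega_{t_1}=-\sigma+o(\sigma),\qquad\omega_{t_2}=o(\sigma).\tag{6}$$

We first show that the actions stay near $\mathbf e_1$ in between. For $\tau$ among the first $2n$ rounds of the block,

$$|x_\tau^\top(\theta_\tau-\tfrac12\mathbf e_1)|\le\sigma\|x_\tau-\mathbf u(-\sigma)\|+\sigma^2 .$$

Earlier rounds have total weight at most $K^{-8}$. So Lemma 3(a) gives

$$\|\bar\theta_t-\tfrac12\mathbf e_1\|_{\Sigma_t}\le C\sigma^2\qquad(t\in J).\tag{7}$$

Let $\bar x_t=\sum_\tau w_{t,\tau}x_\tau\in\mathbb B^2$. By Lemma 3(a), $\|\bar x_t\|_{\Sigma_t^{-1}}\le1$. On $\mathcal E$ we have $f_t(x)\ge x^\top\bar\theta_t$ for all $x$. Thus (7) and Lemma 1 yield

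$$\tfrac12\mathbf e_1^\top\bar x_t-C\sigma^2\le f_t(\bar x_t)\le U_t\le\tfrac12\mathbf e_1^\top x_t+C\sigma^2\sqrt{\ell_t}.$$

Since $\bar x_{t+1}=\bar x_t+\alpha(x_t-\bar x_t)$, the quantity $1-\mathbf e_1^\top\bar x_t$ grows by at most $C\alpha\sigma^2(1+\sqrt{\ell_t})$ in round $t$. It is $O(\sigma^2)$ at $t_1$. By Lemma 3(b),

$$a_t(\mathbf e_1)\le2(1-\mathbf e_1^\top\bar x_t)\le CL\sigma^2\qquad(t_1\le t\le t_2).$$

Lemma 4 now gives $\mu_t\le CL\sigma^2$ and $|\omega_t|\le C\sqrt L\sigma$. Take $\phi_t\in(-\pi,\pi]$. Covering $J$ by $O(L)$ intervals of length at most $W$, we get

$$\sum_{t\in J}\alpha\zeta_t^2\le CL^2\sigma^2.\tag{8}$$

Let $J'$ consist of the rounds in $J$ with $\omega_{t+1}>\omega_t$ and $|\zeta_t|\ge\sigma/L^2$. By (5), the other rounds increase $\omega_t$ by $O(\sigma/L)$ in total. So (6) gives $\sum_{J'}\alpha|\zeta_t|\ge\sigma/2$. Cauchy–Schwarz and (8) then give $|J'|\ge cW/L^2$.

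By (8) and Lemma 3(b), only $O(W/L^3)$ rounds in $J$ have $|\zeta_t|>L^3\sigma$ or $\ell_t>L^4$. Remove them from $J'$. Each remaining round has $\zeta_t>0$ by (5), and

$$\mu_t\ge\frac{\sin^2\zeta_t}{\ell_t}\ge c\sigma^2L^{-8}.$$

By (7), it also has $\|\bar\theta_t-\frac12\mathbf e_1\|\le CL^4\sigma$. These rounds are ready, and they form a fraction at least $c/L^3\ge2/M$ of $J$. ∎

Start recursion (3) from $m_{t_0}=\bar\theta_{t_0}$. Write $m_t=\rho_t\mathbf u(\psi_t)$ and define

$$q_t=\vartheta_t+\arccos\rho_t .$$

The action at angle $q_t$ has true mean reward $\rho_t$.

Whether round $t$ is ready is unaffected by the parameters from round $t$ on. Claim 1 therefore shows that $t_0$ is ready with probability at least $1/M$. In that case $\psi_{t_0}-\arccos\rho_{t_0}$ lies within $5M\sigma$ of $-\pi/3$. Since $\vartheta$ is independent, $|\psi_{t_0}-q_{t_0}|\le\xi$ then holds with conditional probability $M^{-7}/6$. These two events and $\mathcal E$ hold together with probability at least $M^{-8}/6-1/K\ge L^{-41}$.

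### C.2 Stability of the Motion

**Claim 2.** *On these three events, put $p_t=q_t-\omega_t$. For $t\le K$ with $t_0\le t\le t_0+W/(8\nu)$,*

$$|\rho_t-\tfrac12|\le M\sigma+\tfrac12\alpha\nu(t-t_0),\qquad|\psi_t-q_t|\le\xi,$$
$$\nu/2\le p_t\le2M\sigma,\qquad\nu^2/5\le\mu_t\le5M^2\sigma^2 .$$

*Proof.* The first bound keeps $\rho_t$ in $[0.4,0.6]$. Whenever the first and last bounds hold up to round $t$, Lemma 2 gives $\|U_tx_t-m_t\|\le C\kappa/\nu=o(\xi)$. We may then choose the angle $\phi_t$ so that $\phi_t=\psi_t+o(\xi)$. In particular, readiness implies all four bounds at $t_0$.

Assume the bounds up to round $t$. Then $\zeta_t=(1+o(1))p_t$.

*The Gram matrix.* By (5), $\omega_{t+1}-\omega_t=(1+o(1))\alpha p_t$. Testing (1) on the bottom eigenvectors of $\Sigma_{t+1}$ and $\Sigma_t$ gives

$$\eta\mu_t+\alpha\sin^2(\phi_t-\omega_{t+1})\le\mu_{t+1}\le\eta\mu_t+\alpha(\sin^2\zeta_t+\epsilon).$$

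As $\epsilon\le\kappa^2=o(\nu^2)$, we get $\mu_{t+1}=\eta\mu_t+(1+o(1))\alpha p_t^2$. This preserves the bounds on $\mu_t$.

*The surprise.* By the mean value theorem, $x_t^\top\theta_t=\rho_t-h_t(\phi_t-q_t)$ for some $h_t\in[\frac12,1]$. Also $x_t^\top m_t=\rho_t+o(\xi)$. Hence

$$\delta_t=-h_t\big(\psi_t-q_t+o(\xi)\big),\qquad|\delta_t|\le2\xi.\tag{9}$$

*The update.* Both $x_t$ and $\mathbf u(\psi_t)$ make an angle $(1+o(1))p_t$ with $v_{t+1}$. Computing in the eigenbasis of $\Sigma_{t+1}$ gives

$$\mathbf u(\psi_t)^\top\Sigma_{t+1}^{-1}x_t=O(M^4),\qquad k_t:=\mathbf u(\psi_t+\tfrac\pi2)^\top\Sigma_{t+1}^{-1}x_t=(1+o(1))\frac{p_t}{\mu_{t+1}}.$$

In particular $c/(M^3\sigma)\le k_t\le CM^3/\sigma$. The step in (3) has radial component $O(\alpha\xi M^4)=o(\alpha\nu)$. Its tangential component is $\alpha\delta_tk_t=O(\alpha)$, whose square is $o(\alpha\nu)$ because $\alpha\le\kappa^2$. Therefore

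$$\rho_{t+1}-\rho_t=o(\alpha\nu),\qquad\psi_{t+1}-\psi_t=(1+o(1))\,\alpha\delta_tk_t/\rho_t .$$

This preserves the bound on $\rho_t$, and it gives $q_{t+1}-q_t=(1+o(1))\alpha\nu$. So $p_{t+1}$ is a convex combination of $p_t$ and $(1+o(1))\nu$, which preserves its bounds.

Finally, (9) gives

$$\psi_{t+1}-q_{t+1}=(1-\gamma_t)(\psi_t-q_t)+o(\gamma_t\xi)-(q_{t+1}-q_t),$$

where $\gamma_t=(1+o(1))\alpha k_th_t/\rho_t$ lies in $[c\alpha/(M^3\sigma),\,1]$. We have $\gamma_t\xi\ge c\alpha M^{-9}$ and $\alpha\nu\le\alpha M^{-10}$. The last term is thus also $o(\gamma_t\xi)$, and $|\psi_{t+1}-q_{t+1}|\le\xi$. ∎

In all these rounds $\|\theta_t\|=1$ and $x_t^\top\theta_t=\rho_t+o(1)$. So $\mathrm{reg}_t\ge1/3$, which proves Proposition 3 for $d=2$. ∎

## D The Fading Parameter

We prove Proposition 3 for the plain bonus and any $d\ge2$. We work on $\mathcal E$, and now set

$$\sigma=L^2\sqrt\kappa\le L^{-63},\qquad\nu=L\sigma .$$

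### D.1 An Eigenvalue Bound

Lemma 3(a) gives $\|\bar\theta_t\|_{\Sigma_t}\le1$. By Lemma 1, $U_t\le\sqrt{\ell_t}\,\|U_tx_t\|_{\Sigma_t}\le3\sqrt{\ell_t}$. Applying Lemma 1 to a bottom eigenvector gives $\kappa^2/\mu_t\le6\kappa\ell_t$.

By Lemma 3(b), any $\lceil W\rceil$ consecutive rounds include one with $\ell_t\le8dL$. Since $\Sigma_{t+1}\succeq\eta\Sigma_t$, it follows that

$$\mu_t\ge\kappa/L^2=\sigma^2/L^6\qquad(t>2W).\tag{10}$$

### D.2 The Block and Its Stability

The first $2n$ parameters equal $\frac12\mathbf e_1$, and $t_0$ is the next round. For $t_0\le t\le t_0+W/(8\nu)$, use

$$\theta_t=\big(\tfrac12-\nu-\alpha\nu(t-t_0)\big)\mathbf e_1+\tfrac12\mathbf e_2 .$$

Keep the parameter fixed for the rest of the block. The variation is less than $6$.

By Lemma 5, we may start recursion (3) from $m_{t_0}=\frac12\mathbf e_1$. Choose the sign of $v_t$ so that $v_t^\top\mathbf e_1\ge0$, and put

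$$A_t=\operatorname{tr}\Sigma_t-\Lambda_t,\qquad\rho_t=v_t^\top m_t,\qquad E_t=v_t^\top(\theta_t-m_t).$$

We show by induction that, while the parameter is fading,

$$A_t\le2\sigma^2,\qquad\|v_t-\mathbf e_1\|\le\frac\sigma L+2\alpha\sigma(t-t_0),\qquad|E_t+\nu|\le\frac\nu4,\qquad\|m_t-\rho_tv_t\|\le\frac\sigma{10}.\tag{11}$$

At $t_0$ these bounds follow from Lemmas 4 and 5. Assume them up to round $t$.

*Consequences.* We have $v_t=\mathbf e_1+o(1)$ and $\Lambda_t=1+o(1)$. Also $\rho_t=v_t^\top\theta_t-E_t\in[\frac13,\frac23]$, so $\|m_t\|\le1$. Lemma 2 and (10) give $\|U_tx_t-m_t\|\le5\sigma/L$. Hence

$$\|x_t-v_t\|\le\sigma,\qquad\tfrac14\le U_t\le1,\qquad-2\nu\le\delta_t\le-\nu/2,\qquad\ell_t\le2L^6.\tag{12}$$

*The first three bounds.* By (1),

$$A_{t+1}\le\operatorname{tr}\Sigma_{t+1}-v_t^\top\Sigma_{t+1}v_t\le\eta A_t+\alpha(\sigma^2+d\epsilon)\le2\sigma^2 .$$

The component of $\Sigma_{t+1}v_t$ orthogonal to $v_t$ has norm at most $\alpha\sigma$, and $v_t^\top\Sigma_{t+1}v_t=1+o(1)$. All non-leading eigenvalues of $\Sigma_{t+1}$ are $o(1)$. Therefore $\|v_{t+1}-v_t\|\le2\alpha\sigma$.

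Next, $v_{t+1}^\top\Sigma_{t+1}^{-1}x_t=1+o(1)$ and $\delta_t=E_t+O(\sigma)$. So (3) gives

$$E_{t+1}=E_t+O(\alpha\sigma)-(1+o(1))\alpha\nu-(1+o(1))\alpha\delta_t .$$

That is, $E_{t+1}+\nu=\eta(E_t+\nu)+o(\alpha\nu)$, which preserves the third bound.

*The fourth bound.* Let $j=\lceil W\sqrt\sigma\rceil\le2W\sqrt\sigma$ and $s=\max\{t_0,\,t+1-j\}$. Consider rounds $s\le\tau\le t$. We have $\eta\Sigma_\tau\preceq\Sigma_{\tau+1}\preceq(1+\alpha\ell_\tau)\Sigma_\tau$. By (12), each $\Sigma_{\tau+1}$ is therefore within a factor $1+O(L^6\sqrt\sigma)$ of $\Sigma_{t+1}$ in the semidefinite order.

Let $u\perp v_{t+1}$ be a unit eigenvector of $\Sigma_{t+1}$, with eigenvalue $\mu\in[\sigma^2/L^6,\,2\sigma^2]$. Then

$$\Big|u^\top\Sigma_{\tau+1}^{-1}x_\tau-\frac{u^\top x_\tau}\mu\Big|=O\Big(\frac{L^9\sqrt\sigma}{\sqrt\mu}\Big)=\frac{o(\sigma)}\mu .$$

Since $U_\tau u^\top x_\tau=u^\top m_\tau+o(\sigma)$, recursion (3) becomes

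$$u^\top m_{\tau+1}=(1-\gamma_\tau)\,u^\top m_\tau+\gamma_\tau\,o(\sigma),\qquad\gamma_\tau=\frac{\alpha|\delta_\tau|}{U_\tau\mu}\in\Big[\frac\alpha\sigma,\,1\Big].$$

Thus $|u^\top m_{t+1}|\le o(\sigma)+|u^\top m_s|\prod_{\tau=s}^t(1-\gamma_\tau)$. There are two cases.

- If $s=t+1-j$, the product is at most $e^{-1/\sqrt\sigma}=o(\sigma)$.
- If $s=t_0$, then $|u^\top m_s|\le\|v_{t+1}-\mathbf e_1\|\le\sigma/L+2\alpha j\sigma=o(\sigma)$.

Summing over the $d-1$ eigenvectors proves the fourth bound and completes the induction.

By (11) and (12), $x_t=\mathbf e_1+o(1)$ throughout. With $a=\mathbf e_1^\top\theta_t\le\frac12$,

$$\mathrm{reg}_t\ge\sqrt{a^2+\tfrac14}-a-o(1)\ge\tfrac16 .\qquad\blacksquare$$

## E Technical Lemmas

The first lemma collects standard estimates. Part (b) is the discounted potential argument of Russac et al. (2019).

**Lemma 3.**

*(a) For any real numbers $y_\tau$, $\ \big\|\Sigma_t^{-1}\sum_\tau w_{t,\tau}x_\tau y_\tau\big\|_{\Sigma_t}^2\le\sum_\tau w_{t,\tau}y_\tau^2$. Consequently, for $\theta\in\mathbb B^d$,*

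$$\|\bar\theta_t-\theta\|_{\Sigma_t}\le\sqrt\epsilon+\Big(\sum_\tau w_{t,\tau}\big(x_\tau^\top(\theta_\tau-\theta)\big)^2\Big)^{1/2}.$$

*(b) For every interval $J$ of rounds, $\sum_{t\in J}\ell_t\le4d(|J|+WL)$.*

*(c) Let*

$$B_t=\max_{x\in\mathcal X}\Big|x^\top\Sigma_t^{-1}\sum_{\max\{1,t-n\}\le\tau<t}w_{t,\tau}x_\tau x_\tau^\top(\theta_\tau-\theta_t)\Big|.$$

*On $\mathcal E$, every $x\in\mathcal X$ satisfies $|x^\top(\hat\theta_t-\theta_t)|\le b_t(x)+B_t+2K^{-3}$. Hence $\mathrm{reg}_t\le2b_t(x_t)+2B_t+4K^{-3}$.*

*Proof.* (a) Call the vector $g$. Then

$$\|g\|_{\Sigma_t}^2=\sum_\tau w_{t,\tau}(g^\top x_\tau)y_\tau\le\|g\|_{\Sigma_t}\Big(\sum_\tau w_{t,\tau}y_\tau^2\Big)^{1/2}.$$

The second statement follows from the identity

$$\bar\theta_t-\theta=\Sigma_t^{-1}\sum_\tau w_{t,\tau}x_\tau x_\tau^\top(\theta_\tau-\theta)-\epsilon\Sigma_t^{-1}\theta.\tag{13}$$

(b) We have $\Sigma_{t+1}\succeq\eta(\Sigma_t+\alpha x_tx_t^\top)$, $\alpha\ell_t\le1$ and $\alpha\le1/2$. Therefore

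$$\log\det\Sigma_{t+1}-\log\det\Sigma_t\ge\alpha\ell_t/2-2d\alpha .$$

Sum over $J$. Since $\epsilon I\preceq\Sigma_t\preceq(1+\epsilon)I$, the left side totals at most $d\log(1+K)\le2dL$.

(c) Use (13) with $\theta=\theta_t$. By (1), the regularization term contributes at most $\sqrt\epsilon\|x\|_{P_t}$. Rounds before $t-n$ contribute at most $2\eta^n/\epsilon\le2K^{-3}$. Add the noise bound from $\mathcal E$. The regret bound follows because $x_t$ maximizes $f_t$. ∎

**Lemma 4 (Clustered actions).** *Let $\mathcal X=\mathbb B^d$, let $u$ be a unit vector, and suppose that $s=1-\eta^{t-1}\ge1/3$. Put $a=a_t(u)$. Then, for a suitable sign of $v_t$,*

$$|\Lambda_t-s-\epsilon|\le2\sqrt a,\qquad\|v_t-u\|\le C\sqrt a,\qquad\operatorname{tr}\Sigma_t-\Lambda_t\le a+d\epsilon .$$

*Proof.* We have $\|\Sigma_t-\epsilon I-suu^\top\|\le2\sum_\tau w_{t,\tau}\|x_\tau-u\|\le2\sqrt a$. The first two bounds follow from the inequalities of Weyl and Davis–Kahan. For the third, use $\Lambda_t\ge u^\top\Sigma_tu$ and $1-(u^\top x_\tau)^2\le\|x_\tau-u\|^2$. ∎

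**Lemma 5 (Stationary periods).** *Let $\mathcal X=\mathbb B^d$ and $t>2n$. Suppose that $\theta_\tau=u/2$ for $t-2n\le\tau<t$, where $\|u\|=1$. On $\mathcal E$,*

$$a_t(u)\le C\sqrt L\,\kappa\qquad\text{and}\qquad\|\bar\theta_t-u/2\|_{\Sigma_t}\le2\kappa .$$

*Proof.* For $t-n\le\tau<t$ we have $B_\tau=0$, so

$$\|x_\tau-u\|^2=4\,\mathrm{reg}_\tau\le8\kappa\sqrt{\ell_\tau}+16K^{-3}.$$

Over these rounds, $\sum w_{t,\tau}\sqrt{\ell_\tau}\le(\alpha\sum\ell_\tau)^{1/2}\le C\sqrt L$ by Lemma 3(b). Earlier rounds have total weight at most $K^{-4}$, and $\kappa\ge K^{-1/2}$. This proves the first bound. By Lemma 3(a), the second quantity is at most $\sqrt\epsilon+2K^{-4}\le2\kappa$. ∎
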